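# Finite-Sample Confidence Sets of Gaussian Size for Heavy-Tailed Data: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much larger than the normal-theory ellipsoid a confidence set for a mean must be when its coverage is guaranteed in finite samples. The data are i.i.d. in $\mathbb R^d$, and the dimension and the level $1-\delta$ are fixed. We assume only that the covariance is finite and nonsingular, and that a fraction $\alpha$ of it comes from observations within $\sqrt{c_0n}$ standard deviations of the mean, for a small constant $c_0$. The answer changes at an explicit threshold $\alpha_*(d,\delta)$, which is about $0.696$ for 95% intervals on the line. Above the threshold, Hotelling's ellipsoid has guaranteed coverage after a small random shift and a correction based on the sample kurtosis. At a law with kurtosis $\kappa$, its expected volume is at most $1+O(\kappa/n)$ times that of the Gaussian ellipsoid with known covariance. No bound on $\kappa$ or on any other moment is supplied. Below the threshold, every valid procedure asymptotically loses a constant factor on Gaussian data. We identify the best factor, in the limit $c_0\to0$, through a linear program.

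## 1 Introduction

The interval of Student (1908) and the ellipsoid of Hotelling (1931) are exact for normal samples and asymptotically exact for every fixed distribution with finite, nonsingular covariance. Their coverage cannot be guaranteed over all such distributions, and neither can that of any other bounded confidence set (Bahadur and Savage, 1956). Some assumption on the tails is needed. This paper asks which assumptions make the guarantee *free*, in the sense that the guaranteed set is essentially no larger than the classical one.

Point estimation under a finite variance is well understood (Catoni, 2012; Devroye et al., 2016), but inference is harder. Hammouda, Minsker and Ndaoud (2026) measure its difficulty by the fraction $\alpha$ of the variance carried by observations of moderate size. They obtain intervals with length of order $\sigma\sqrt{\log(1/\delta)/(n\alpha)}$, interpret $n\alpha$ as an effective sample size, and show that this rate cannot be improved by adapting to $\alpha$. They leave the multivariate case open. Rubtsov (2026) uses a related condition to build intervals with explicit constants. Neither construction reaches the length of Student's interval.

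A second line of work does reach that length, to first order, under stronger assumptions. Romano and Wolf (2000), Austern and Mackey (2022) and Ming et al. (2026) assume bounded data. Derumigny, Girard and Guyonvarch (2025) assume a known bound on the kurtosis and correct the normal quantile by a Berry–Esseen or Edgeworth bound. Ramdas and Martinez-Taboada (2026) assume a known bound on a moment of order greater than two, and also allow martingale dependence. Each of these assumptions makes the squared observations uniformly integrable, before or after standardization. The standardized version is the usual condition for uniform validity of the $t$-test (Romano, 2004).

We show that uniform integrability is not needed for two-sided inference. At the 95% level, up to 30% of the variance may lie arbitrarily far out in the tails. A guaranteed interval still exists whose cost, at any distribution with four moments, is a bounded number of observations. If slightly more variance may be hidden, the cost becomes a fixed fraction of the sample. We locate this transition exactly in every dimension.

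The results concern fixed $d$ and $\delta$, and the procedures are randomized. We do not evaluate the tuning constants that the proofs provide.

### 1.1 Notation

Let $\mathcal P^{(2)}$ be the set of laws on $\mathbb R^d$ with a mean $\mu$ and a finite nonsingular covariance $\Sigma$. For $X\sim P$, put $\xi=\Sigma^{-1/2}(X-\mu)$ and
$$
\kappa(P)=\mathbb E|\xi|^4,\qquad \Lambda_n(P)=\mathbb E\min\big(|\xi|^2,\ |\xi|^4/n\big).
$$
Then $\Lambda_n(P)\le\kappa(P)/n$, and $\Lambda_n(P)\to0$ for every $P\in\mathcal P^{(2)}$.

We write $\mathbb B$ for the Euclidean unit ball and $\|\cdot\|$ for the operator norm. Let $Z\sim\mathcal N(0,I_d)$, and set $\psi_q(r)=\mathbb P(|Z+b|>q)$ for $|b|=r$. Define $q_*$ by $\psi_{q_*}(0)=\delta$.

Confidence sets may use auxiliary randomness and are assumed jointly measurable. A set is *valid* over a class if it contains $\mu$ with probability at least $1-\delta$ under each law in the class. Its normalized expected volume is
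$$
\mathrm{Vol}(C_n;P)=n^{d/2}(\det\Sigma)^{-1/2}\,\mathbb E_P\,\mathrm{vol}(C_n).
$$
For the Gaussian ellipsoid with known covariance, $\bar X+q_*n^{-1/2}\Sigma^{1/2}\mathbb B$, this equals $J_0:=\mathrm{vol}(q_*\mathbb B)$.

## 2 When is a finite-sample guarantee free?

We use a matrix form of the truncated-variance condition of Hammouda et al., with the truncation level as a separate parameter.

**Definition.** For $\alpha\in(0,1)$ and $m>0$, let
$$
\mathcal E_\alpha(m)=\Big\{P\in\mathcal P^{(2)}:\ \mathbb E\big[\xi\xi^\top\mathbf 1\{|\xi|^2\le m\}\big]\succeq\alpha I\Big\},\qquad v=\frac{1-\alpha}{\alpha}.
$$

The class is affine invariant, and it does not restrict where the remaining covariance lies. For $d=1$ and $L=\log(1/\delta)$, the class $\mathcal P_\alpha(n,\delta)$ of Hammouda et al. lies between $\mathcal E_\alpha(n\alpha/L)$ and $\mathcal E_\alpha(n/L)$. Our lower bounds therefore apply to it directly. Our upper bounds also truncate at a level proportional to $n$, but with a smaller constant.

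**Main contribution.** Define
$$
\alpha_*=\alpha_*(d,\delta)=\frac{\mathbb P(\chi^2_{d+2}>q_*^2)-\delta}{\mathbb P(\chi^2_{d+2}>q_*^2)+\delta}. \tag{1}
$$
Our confidence set is
$$
\widehat C_n(q,A)=\bar X+\frac{HU}{n}+\Big(q+A\,\frac{\widehat\kappa}{n}\Big)\frac{\widehat\Sigma^{1/2}}{\sqrt n}\,\mathbb B. \tag{2}
$$
Here $\widehat\Sigma$ is the sample covariance and $\widehat\kappa$ is the sample kurtosis. The random vector $HU$, defined in Section 4, acts like one artificial observation.

> **Theorem 2.1.** Fix $d\ge1$ and $\delta,\alpha\in(0,1)$.
>
> **(i)** If $\alpha>\alpha_*$, there are constants $A,c_0,C>0$, depending only on $(d,\delta,\alpha)$, such that for every $n\ge6$ the set $\widehat C_n=\widehat C_n(q_*,A)$ satisfies
> $$\mathbb P(\mu\in\widehat C_n)\ge1-\delta\quad\text{for all }P\in\mathcal E_\alpha(c_0n),$$
> $$\mathrm{Vol}(\widehat C_n;P)\le J_0\big(1+C\Lambda_n(P)\big)\quad\text{for all }P\in\mathcal P^{(2)}.$$
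>
> **(ii)** If $\alpha<\alpha_*$, there is a number $J(\alpha)>J_0$ with the following property. If $m_n\to\infty$ and $\widetilde C_n$ is valid over $\mathcal E_\alpha(m_n)$, then
> $$\liminf_{n\to\infty}\ \mathbb E_{\theta\sim\mathcal N(0,I)}\,\mathrm{Vol}\big(\widetilde C_n;\mathcal N(\theta,I)\big)\ge J(\alpha). \tag{3}$$

**Remark 2.1.**

(a) For $d=1$, with $z=q_*$ and $\varphi$ the normal density, $\alpha_*=z\varphi(z)/(z\varphi(z)+\delta)$. For $d=2$, $\alpha_*=L/(L+2)$. At $\delta=0.05$ the threshold is about $0.696$, $0.600$ and $0.362$ for $d=1,2$ and $10$.

(b) By Markov's inequality, $\mathcal E_\alpha(c_0n)$ contains every law with $\kappa(P)\le(1-\alpha)c_0n$. One procedure is thus valid for kurtosis up to order $n$, while its volume reflects only the kurtosis of the actual distribution. The class is empty for $n<\alpha/c_0$, and it contains any fixed $P\in\mathcal P^{(2)}$ for large $n$.

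(c) For $n>C'\kappa(P)$, with $C'=2C/d$, the expected volume in (i) is at most that of the known-covariance Gaussian ellipsoid based on $n-C'\kappa(P)$ observations. This is a bounded deficiency in the sense of Hodges and Lehmann (1970). Student's exact interval on normal data already has relative excess length of order $1/n$.

(d) The effect is two-sided. Let $d=1$ and $m_n\to\infty$. For no $\alpha<1$ can a lower confidence bound be valid over $\mathcal E_\alpha(m_n)$ and equal $\bar X-\Phi^{-1}(1-\delta)/\sqrt n+o_P(n^{-1/2})$ under $\mathcal N(0,1)$. See Appendix A.3.

**Interpretation of the threshold.** Suppose that a remote component has probability $\lambda/n$. It is absent from the sample with probability about $e^{-\lambda}$. The Studentized mean is then approximately $Z+b$, and the class allows $|b|^2\le\lambda v$. When the component is present, it inflates $\widehat\kappa$, and the set (2) almost always covers. The total error is therefore about
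$$
e^{-\lambda}\psi_{q_*}\big(\sqrt{\lambda v}\big).
$$
Because the set is symmetric, the loss of coverage from the bias is quadratic in $b$, hence linear in $\lambda$. The gain from occasionally seeing the component is also linear in $\lambda$. The two slopes agree at $\alpha_*$.

| Assumption for validity | Size relative to the Gaussian set | Reference |
|---|---|---|
| Known bounded support | $1+o(1)$ | Romano and Wolf (2000) |
| Known kurtosis bound | $1+o(1)$ | Derumigny et al. (2025) |
| Known bound on a moment of order $>2$ | $1+o(1)$ | Ramdas and Martinez-Taboada (2026) |
| $\mathcal P_\alpha(n,\delta)$, $d=1$ | order $\alpha^{-1/2}$ | Hammouda et al. (2026) |
| $\mathcal E_\alpha(c_0n)$, $\alpha>\alpha_*$ | at most $1+C\kappa(P)/n$ | **Theorem 2.1** |
| $\mathcal E_\alpha(c_0n)$, $\alpha<\alpha_*$ | $J(\alpha)/J_0>1$ as $n\to\infty$, then $c_0\to0$ | **Theorem 3.1** |

*Table 1: Size of confidence sets with guaranteed coverage at a fixed level.*

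**Extension to a known variance bound.** The same threshold governs the case in which only an upper bound on the variance is known.

**Corollary 2.1.** *Let $d=1$, and let $\mathcal V$ be the class of all laws with variance at most one.*

*(i) For $\alpha\in(\alpha_*,1)$, there are intervals that are valid over $\mathcal V$ for every $n\ge6$ and have length $(2q_*+o(1))\sigma/\sqrt n$ almost surely under each $P\in\mathcal V$ with $\sigma^2>\alpha$.*

*(ii) If $0<\sigma^2<\alpha_*$, any sets valid over $\mathcal V$ satisfy*
$$
\liminf_n\ \mathbb E_{\theta\sim\mathcal N(0,\sigma^2)}\mathrm{Vol}\big(\widetilde C_n;\mathcal N(\theta,\sigma^2)\big)\ge J(\sigma^2)>2q_*.
$$

**Roadmap of the proof of Theorem 2.1.**

1. **Condition on the absence of remote observations.** This leaves bounded summands and a deterministic bias $b$.
2. **Smooth at a scale learned from the data.** The shift $HU$ removes lattice effects. The remaining approximation error is $O(\ell+|b|\sqrt\ell)$, where $\ell$ is the truncated kurtosis divided by $n$.
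3. **Let the sample kurtosis pay for the error.** The enlarged radius gains an arbitrarily large multiple of $\ell$ in coverage. This holds on average, so no upper confidence bound for the kurtosis is needed.
4. **Restore the remote observations.** A noncentral chi-square inequality shows that small $\lambda$ is the worst case.
5. **Prove the converse.** Normal laws with one remote atom reduce every valid procedure to a Gaussian testing problem.

## 3 A limiting testing problem

Let $\phi:\mathbb R^d\to[0,1]$ be the acceptance probability of a test based on $Z+b$. A bias $b$ can stay hidden with probability about $e^{-|b|^2/v}$, which suggests discounting the error at $b$ by that factor. Define
$$
\mathcal R_\alpha(\phi)=\sup_{b\in\mathbb R^d}e^{-|b|^2/v}\big(1-\mathbb E\phi(Z+b)\big),\qquad
J(\alpha)=\inf\Big\{\int\phi:\ \mathcal R_\alpha(\phi)\le\delta\Big\}.
$$
This is an infinite-dimensional linear program. It resembles the problem behind bias-aware intervals (Donoho, 1994), with the hard bound on the bias replaced by a discount.

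**Proposition 3.1.** *The infimum is attained by a radial function. We have $J(\alpha)\ge J_0$, with equality if and only if $\alpha\ge\alpha_*$. As $\alpha\to0$,*
$$
\alpha^{d/2}J(\alpha)\to\int_{\mathbb R^d}\big(1-\delta e^{|y|^2}\big)_+\,dy .
$$

**Theorem 3.1.** *Fix $d\ge1$ and $\delta,\alpha\in(0,1)$.*

*(i) For each $\eta>0$, there are $c_0,C>0$ and confidence sets $\widetilde C_n$, $n\ge6$, valid over $\mathcal E_\alpha(c_0n)$, such that*
$$
\mathrm{Vol}(\widetilde C_n;P)\le J(\alpha)+\eta+C\Lambda_n(P)\quad\text{for all }P\in\mathcal P^{(2)}.
$$

*(ii) The bound (3) holds for all sets valid over $\mathcal E_\alpha(m_n)$ with $m_n\to\infty$.*

For expected volume at a fixed level, the effective sample size in $\mathbb R^d$ is therefore $n\,(J_0/J(\alpha))^{2/d}$. It is asymptotically proportional to $n\alpha$ as $\alpha\to0$, in agreement with the rate of Hammouda et al. It equals $n$ on the whole range $\alpha\ge\alpha_*$.

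## 4 On the construction of the confidence set

### 4.1 The correction and the random shift

With $^+$ denoting the pseudoinverse, set
$$
V=n\widehat\Sigma=\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^\top,\qquad
w=\frac{\widehat\kappa}{n}=\sum_{i=1}^n\big((X_i-\bar X)^\top V^+(X_i-\bar X)\big)^2 .
$$
The statistic $\widehat\kappa$ is the kurtosis of Mardia (1970). Let $k=\lfloor n/6\rfloor$ and $W_j=X_{2j}-X_{2j-1}$ for $j\le k$, and put
$$
M=\sum_{j\le k}W_jW_j^\top,\qquad h^2=\sum_{j\le k}(W_j^\top M^+W_j)^2,\qquad H=hM^{1/2}.
$$
The quadratic forms being squared are leverages: they lie in $[0,1]$ and sum to at most $d$. Hence $w\le d$ and $h^2\le d$. Also $M\preceq2V$.

Fix a rotation-invariant random vector $U$, independent of the data, with $\mathbb E|U|^2<\infty$ and with characteristic function $\chi(t)=0$ for $|t|\ge1/6$. For example, take the density proportional to the squared Fourier transform of a smooth real radial function supported in $\mathbb B/12$. On the line, the density proportional to $(\sin(u/24)/u)^4$ works.

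This completes the definition (2). The law of $\widehat C_n(q,A)$ is affine equivariant, because leverages are affine invariant and $U$ is rotation invariant. The set covers $\mu$ exactly when
$$
\sum_{i=1}^n(X_i-\mu)+HU\in(q+Aw)V^{1/2}\mathbb B .
$$

Several ingredients are classical. Randomizing against discreteness goes back to Stevens (1950); without it, coverage can oscillate at order $n^{-1/2}$ (Brown, Cai and DasGupta, 2002). Smoothing with a compactly supported characteristic function is the device of Esseen (1945). The cancellation of skewness in symmetric intervals is standard (Hall, 1992). Our handling of the quadratic remainder is in the spirit of the randomized concentration inequalities of Chen and Shao (2007).

### 4.2 Coverage

The main technical result compares the error probability with its Gaussian counterpart. It has no remainder term when $b=0$.

**Proposition 4.1.** *For all $d\ge1$ and $q,b_0,\eta>0$, there are $\varepsilon,A_0>0$ with the following property. Let $Y_1,\dots,Y_n$ be i.i.d. with*
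$$
\mathbb EY=0,\qquad n\,\mathbb EYY^\top=I,\qquad |Y|\le\varepsilon. \tag{4}
$$
*Let $S=\sum_iY_i$, and compute $V,w,H$ from the $Y_i$. Then, for $A\ge A_0$ and $|b|\le b_0$,*
$$
\mathbb P\big(S+b+HU\notin(q+Aw)V^{1/2}\mathbb B\big)\le\psi_q(|b|)+\eta|b|^2 .
$$

Restoring the remote observations gives the next statement.

**Proposition 4.2.** *Suppose that $\psi_q(r)\le\delta e^{\beta r^2}$ for all $r\ge0$, where $0<\beta<1/v$. Then there are $A,c_0>0$ such that $\widehat C_n(q,A)$ is valid over $\mathcal E_\alpha(c_0n)$ for every $n\ge6$.*

### Final remarks and future directions

The coverage guarantee extends to estimating equations. If $\mathbb E\,G(X,\theta_0)=0$, retain those $\theta$ for which the set (2), computed from the vectors $G(X_i,\theta)$, contains zero. The result covers $\theta_0$ with probability at least $1-\delta$ whenever the law of $G(X,\theta_0)$ is in the class of Theorem 2.1(i).

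Three questions remain open. At $\alpha=\alpha_*$ we determine the leading constant but not the second-order cost. We do not track the dependence of $A$ and $c_0$ on $d$ and $\delta$. Finally, practical use would require good numerical values of these constants.

## A Proofs of the main results

### A.1 Proof of Proposition 4.1

In this proof, $c$, $C$ and the constants in $O(\cdot)$ depend only on $d,q,b_0$. All estimates are uniform in $|y|\le q+1$ and $|b|\le b_0$. Put $\ell=n\mathbb E|Y|^4$. By (4),
$$
d^2/n\le\ell\le d\varepsilon^2 .
$$
We take $\varepsilon$ small enough that $\ell\le1$, $n\ge35$ and $16d\varepsilon^2(q+1)^2\le1$. Then $n/7\le k\le n/6$.

Split the indices into the *pilot* block $I_0=\{1,\dots,2k\}$ and two blocks $I_1,I_2$, each of size at least $n/4$. Write $\mathbb E_0$ for expectation given the pilot. Set
$$
D=\tfrac12\sum_i\big(Y_iY_i^\top-I/n\big),\qquad N(y)=S-Dy,\qquad \Delta=\|D\|^2+|S|^2/n .
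$$
Define $S_j,D_j,N_j,\Delta_j$ in the same way, with sums over $I_j$. Then $\Delta\le9\max_j\Delta_j$ and $\mathbb E\Delta_j\le2\ell$.

**1. The smoothing scale.** Let $W=Y-Y'$, where $Y'$ is an independent copy of $Y$. Then $n\mathbb EWW^\top=2I$ and $\ell\le n\mathbb E|W|^4\le16\ell$. Let $r>0$ be the smallest number with $n\mathbb E|W|^2\mathbf 1\{|W|>r\}\le1$. By minimality, $n\mathbb E|W|^2\mathbf 1\{|W|\ge r\}\ge1$, and so $r^2\le16\ell$.

Put $R=\sum_{j\le k}|W_j|^4$. Since $|W|\le2\varepsilon$,
$$
\ell/7\le\mathbb ER\le3\ell,\qquad \mathbb ER^2\le(\mathbb ER)^2+16\varepsilon^4\,\mathbb ER\le C\varepsilon^2\ell. \tag{A.1}
$$
Consider the pilot event
$$
G=\Big\{\tfrac14I\preceq M\preceq\tfrac12I,\quad \sum_{j\le k}|W_j|^2\mathbf 1\{|W_j|\ge r\}\ge\tfrac19,\quad \|D_0\|\le\tfrac1{2d}\Big\}.
$$
We have $\mathbb EM=(2k/n)I$ with $2k/n\in[2/7,1/3]$, and the middle sum has mean at least $1/7$. All three sums have variance $O(\ell)$, in Frobenius norm for the matrices. Chebyshev's inequality gives $\mathbb P(G^c)\le C\ell$.

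On $G$, we have $RI\preceq H^2\preceq8RI$ and $R\ge r^2/9$. Therefore, on $G$,
$$
\chi(Ht)=0\ \text{ outside }\ \Omega:=\{|t|\le1/(2r)\},\qquad |1-\chi(Ht)|\le CR|t|^2. \tag{A.2}
$$
On this event, let $u_H$ be the density of $HU$ given the data.

**2. Characteristic functions.** For fixed $y$, the vector $N(y)$ is a sum of i.i.d. copies of $\zeta=Y-Q$, where $Q=\frac12(YY^\top-I/n)y$. Let $f(t)=\mathbb Ee^{i\langle t,\zeta\rangle}$.

We have $|\zeta-\zeta'-W|\le\varepsilon(q+1)|W|$. For $t\in\Omega$ and $|W|\le r$, it follows that $|\langle t,\zeta-\zeta'\rangle|\le1$. Use $1-\cos x\ge x^2/3$ on $[-1,1]$ and $(x+x')^2\ge x^2/2-x'^2$ to get
$$
n(1-|f(t)|^2)\ge\frac13\Big(\frac n2\,\mathbb E\langle t,W\rangle^2\mathbf 1\{|W|\le r\}-2d\varepsilon^2(q+1)^2|t|^2\Big)\ge\frac{|t|^2}8 .
$$
The last step uses $n\mathbb E\langle t,W\rangle^2\mathbf 1\{|W|\le r\}\ge|t|^2$, which follows from the choice of $r$. Thus
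$$
|f(t)|\le e^{-|t|^2/(16n)}\qquad(t\in\Omega). \tag{A.3}
$$

Define
$$
\gamma_1(t,y)=\frac n2\mathbb E\langle t,Y\rangle^2\langle y,Y\rangle-\frac{in}6\mathbb E\langle t,Y\rangle^3,\qquad
\gamma_2(t)=\frac{in}2\mathbb E|Y|^2\langle t,Y\rangle .
$$
Both are $O(\sqrt\ell\,(1+|t|)^3)$, because $n\mathbb E|Y|^3\le\sqrt{d\ell}$. Since $|Q|\le C(|Y|^2+1/n)$, each of $n\mathbb E|Q|^2$, $n\mathbb E|Y|^2|Q|$ and $n\mathbb E|\zeta|^4$ is $O(\ell)$. Taylor's formula gives
$$
n(f(t)-1)=-|t|^2/2+\gamma_1(t,y)+O\big(\ell(1+|t|)^4\big),
$$
$$
f_1(t):=\frac n2\,\mathbb E\big[(|Y|^2-d/n)e^{i\langle t,\zeta\rangle}\big]=\gamma_2(t)+O\big(\ell(1+|t|)^2\big). \tag{A.4}
$$
With $f_0=e^{-|t|^2/(2n)}$, we have $n(f-f_0)=\gamma_1+O(\ell(1+|t|)^4)$ and
$$
|f^m-f_0^m-mf_0^{m-1}(f-f_0)|\le m^2|f-f_0|^2\max(|f|,f_0)^{m-2}.
$$
Together with (A.3), this yields, for $n/2\le m\le n$ and $t\in\Omega$,
$$
f(t)^m=e^{-m|t|^2/(2n)}\Big(1+\frac mn\gamma_1(t,y)\Big)+O\big(\ell e^{-c|t|^2}\big). \tag{A.5}
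$$

**3. Density estimates.** Define the real, pilot-measurable function
$$
p(y)=(2\pi)^{-d}\int_\Omega e^{-i\langle t,y-b\rangle}\,\mathbb E_0\big[(1+\operatorname{tr}D)e^{i\langle t,N(y)\rangle}\big]\,dt .
$$
With $m=n-2k$, the conditional expectation equals
$$
e^{i\langle t,N_0(y)\rangle}\Big[(1+\operatorname{tr}D_0)f^m+\frac mnf_1f^{m-1}\Big].
$$
Its modulus is at most $C(1+\|D_0\|)e^{-c|t|^2}$ on $\Omega$. Hence $|p(y)|\le C(1+\|D_0\|^2)$, and
$$
\mathbb E\,\mathbf 1_{G^c}|p(y)|\le C\ell. \tag{A.6}
$$
Fourier inversion and (A.2) give, on $G$,
$$
\mathbb E_0\big[(1+\operatorname{tr}D)\,u_H(y-b-N(y))\big]=p(y)+O(R). \tag{A.7}
$$
Let $\mathbb E^{(j)}$ denote integration over block $I_j$ only. By (A.2) and (A.3), on $G$,
$$
\mathbb E^{(j)}u_H(y-b-N(y))\le(2\pi)^{-d}\int_\Omega|f|^{n/4}\le C,\qquad j=1,2. \tag{A.8}
$$

Now insert (A.4) and (A.5) into the definition of $p$. Extending the resulting Gaussian integrals from $\Omega$ to $\mathbb R^d$ costs $O(r^2)=O(\ell)$. Writing $\varphi_s$ for the $\mathcal N(0,sI)$ density, we obtain, on $G$,
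$$
p(y)=(1+\operatorname{tr}D_0)\,\varphi_{m/n}\big(y-b-N_0(y)\big)+O(\sqrt\ell). \tag{A.9}
$$
Unconditionally, $\mathbb E[(1+\operatorname{tr}D)e^{i\langle t,N(y)\rangle}]=f^n+f_1f^{n-1}$. Hence
$$
\mathbb Ep(y)=\varphi_1(y-b)+\Psi(y,b)+O(\ell),
$$
where
$$
\Psi(y,b)=(2\pi)^{-d}\int e^{-i\langle t,y-b\rangle-|t|^2/2}\big(\gamma_1(t,y)+\gamma_2(t)\big)\,dt .
$$
The substitution $t\mapsto-t$ shows that $\Psi(\cdot,0)$ is odd. Also $|\Psi(y,b)-\Psi(y,0)|\le C|b|\sqrt\ell$. Integrating over the ball and using (A.6), we get
$$
\mathbb E\,\mathbf 1_G\int_{|y|<q}p(y)\,dy\ge1-\psi_q(|b|)-C|b|\sqrt\ell-C\ell. \tag{A.10}
$$

**4. Studentization.** Let $a\ge1$ be a constant to be chosen. Set $A_0=18a$, $g=\min(1,aR)$ and $C_1=16(q+1)$. We claim that coverage holds whenever
$$
S+b+HU=(I+D)y\quad\text{for some }y\text{ with }|y|<q+g-C_1\Delta .
$$
Indeed, this forces $\Delta<1/16$, so $\|D\|\le1/4$. From $V=(I+D)^2-D^2-SS^\top/n$ we obtain
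$$
(1-2\Delta)(I+D)^2\preceq V\preceq\tfrac32I .
$$
The upper bound gives $w\ge\frac49\sum_i|Y_i-\bar Y|^4\ge R/18$, so $Aw\ge g$. The lower bound gives $|V^{-1/2}(I+D)y|\le|y|/(1-2\Delta)\le q+g$. This proves the claim.

Changing variables in the integral over $U$, we find
$$
\mathbb P(\text{cover})\ge\mathbb E\,\mathbf 1_G\int\mathbf 1\{|y|<q+g-C_1\Delta\}\det(I+D)\,u_H(y-b-N(y))\,dy .
$$
We have $\det(I+D)\ge1+\operatorname{tr}D-C\Delta$ when $\|D\|\le1/4$, and always $\operatorname{tr}D\le1+d^2\Delta$. Consequently
$$
\mathbf 1\{|y|<q+g-C_1\Delta\}\det(I+D)\ge\mathbf 1\{|y|<q+g\}(1+\operatorname{tr}D)-e(y,\Delta),
$$
where
$$
e(y,x)=\mathbf 1\{|y|<q+g\}\big(Cx+2\cdot\mathbf 1\{|y|\ge q+g-C_1x\}\big).
$$
The function $e$ is nondecreasing in $x$, and $\int e(y,x)\,dy\le Cx$. In particular $e(y,\Delta)\le\sum_{j=0}^2e(y,9\Delta_j)$.

The $j$th term of this sum depends only on the blocks $I_0$ and $I_j$. At least one of $I_1,I_2$ is therefore free, and we integrate over it first using (A.8). The total contribution of $e$ is at most $C\sum_j\mathbb E\Delta_j\le C\ell$. By (A.7) and (A.1),
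$$
\mathbb P(\text{cover})\ge\mathbb E\,\mathbf 1_G\int_{|y|<q+g}p(y)\,dy-C\ell. \tag{A.11}
$$

**5. The gain from the correction.** Let $G'=\{|S_0|\le2\sqrt d+1\}$. On $G$ we have $1+\operatorname{tr}D_0\ge1/2$ and $|N_0(y)|\le|S_0|+C$. So (A.9) gives $p(y)\ge c\mathbf 1_{G'}-C\sqrt\ell$ on $G$. The shell $q\le|y|<q+g$ has volume between $cg$ and $Cg$. Its contribution to (A.11) is thus at least
$$
c\,\mathbb E[g\mathbf 1_{G'}]-C\,\mathbb P(G^c)-C\sqrt\ell\,\mathbb Eg .
$$
The sum $S_0$ with its $j$th pair removed is independent of $W_j$, and it has norm at most $2\sqrt d$ with probability at least $3/4$. The pair itself contributes at most $2\varepsilon\le1$. Hence $\mathbb E[R\mathbf 1_{G'}]\ge\frac34\mathbb ER$.

Since $aR-a^2R^2\le g\le aR$, the bounds (A.1) show that the shell contributes at least
$$
\ell\,\big(ca-C-Ca\varepsilon-Ca^2\varepsilon^2\big).
$$
Require $\varepsilon\le1/a$. Combining this with (A.10) and (A.11),
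$$
\mathbb P(\text{miss})\le\psi_q(|b|)+C|b|\sqrt\ell-(ca-C)\ell,
$$
with $c,C$ independent of $a$. Choose $a$ so that $ca-C\ge C^2/(4\eta)$. The last two terms then sum to at most $\eta|b|^2$. ∎

### A.2 Proofs of Proposition 4.2 and Theorem 2.1

**Proof of Proposition 4.2.** Choose $v'>v$ with $\beta v'<1$, and put $\omega=(1-\beta v')/2$. Apply Proposition 4.1 with $b_0^2=2v'\log(1/\delta)$ and $\eta=\delta\omega/v'$. Set $s=\varepsilon\sqrt\alpha/4$.

Let $P\in\mathcal E_\alpha(c_0n)$. By equivariance, assume $\mu=0$ and $\Sigma=I/n$. Let
$$
E=\{\max_i|X_i|\le s\},\qquad \lambda=n\mathbb P(|X|>s)\le d/s^2 .
$$
Then $\mathbb P(E)\le e^{-\lambda}$. For small $c_0$, Lemma B.2 shows that conditioning on $E$ gives the setting (4), with $|b|^2\le\lambda v'$.

If $\lambda\le2\log(1/\delta)$, Proposition 4.1 gives
$$
\mathbb P(\text{miss},E)\le e^{-\lambda}\delta\big(e^{(1-2\omega)\lambda}+\omega\lambda\big)\le\delta e^{-\omega\lambda}.
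$$
For larger $\lambda$, the final bound follows from $\mathbb P(E)\le e^{-\lambda}$ and $\omega\le1/2$. By convexity, there is $\eta'>0$ such that $\delta e^{-\omega\lambda}\le\delta-\eta'\lambda$ on $[0,d/s^2]$.

By Lemma B.3, for $A$ large and $c_0$ small,
$$
\mathbb P(\text{miss},E^c)\le\sum_i\mathbb P(\text{miss},|X_i|>s)\le\eta'\lambda .
$$
The two bounds add up to at most $\delta$. ∎

**Proof of Theorem 2.1.** If $\alpha>\alpha_*$, Lemma B.1 allows us to apply Proposition 4.2 with $q=q_*$ and $\beta=\beta_*$. This proves validity. Under the normalization $\Sigma=I/n$, and using $w\le d$,
$$
\mathrm{Vol}(\widehat C_n;P)=J_0\,\mathbb E\big[(1+Aw/q_*)^d\sqrt{\det V}\big]\le J_0\,\mathbb E\big[(1+Cw)\sqrt{\det V}\big].
$$
Lemma B.4 completes (i). Part (ii) follows from Proposition 3.1 and Theorem 3.1(ii). ∎

### A.3 Proofs of Proposition 3.1 and Theorem 3.1

**Proof of Proposition 3.1.** The indicator of a large ball is feasible. The feasible set is weak-* compact in $L^\infty$, and $\int\phi$ is lower semicontinuous on it. Hence a minimizer exists, and averaging over rotations makes it radial.

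The constraint at $b=0$ reads $\mathbb E\phi(Z)\ge1-\delta$. By the Neyman–Pearson lemma, it forces $\int\phi\ge J_0$, with equality only if $\phi=\mathbf 1_{q_*\mathbb B}$ almost everywhere. By Lemma B.1, this function is feasible exactly when $\alpha\ge\alpha_*$.

Every feasible $\phi$ satisfies
$$
\int\phi=\int\mathbb E\phi(Z+b)\,db\ge\int\big(1-\delta e^{|b|^2/v}\big)_+db=v^{d/2}\int\big(1-\delta e^{|y|^2}\big)_+dy .
$$
Conversely, fix $\delta'\in(0,\delta)$. The function $\phi(y)=(1-\delta'e^{|y|^2/v})_+$ is $Cv^{-1/2}$-Lipschitz, so $\mathcal R_\alpha(\phi)\le\delta'+C'v^{-1/2}\le\delta$ for large $v$. Let $v\to\infty$ and then $\delta'\uparrow\delta$. ∎

**Proof of Theorem 3.1: lower bound.** We use a normal law with one remote atom, as in Hammouda et al., but let the weight of the atom vary with the bias. Fix $b\ne0$ and $v'\in(0,v)$. Put $\lambda=|b|^2/v'$ and $\tau=\lambda/n$, and for large $n$ define
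$$
P_{\theta,b}=(1-\tau)\,\mathcal N(\theta,I)+\tau\,\mathrm{Dirac}\Big(\theta-\frac{b}{\tau\sqrt n}\Big).
$$
Its mean is $\theta-b/\sqrt n$, and its covariance is $(1-\tau)(I+bb^\top/\lambda)$. Since $m_n\to\infty$, the contribution of the normal component to $\mathbb E[\xi\xi^\top\mathbf 1\{|\xi|^2\le m_n\}]$ converges to
$$
(I+bb^\top/\lambda)^{-1}\succeq(1+v')^{-1}I\succ\alpha I .
$$
So $P_{\theta,b}\in\mathcal E_\alpha(m_n)$ for all $\theta$ once $n$ is large. Validity then implies
$$
(1-\tau)^n\,\mathbb P_{\mathcal N(\theta,I)}\big(\theta-b/\sqrt n\notin\widetilde C_n\big)\le\delta. \tag{A.12}
$$

Now draw $\theta\sim\mathcal N(0,I)$, and then draw the sample from $\mathcal N(\theta,I)$. Under this joint law, define $\phi_n(y)=\mathbb P(\bar X-y/\sqrt n\in\widetilde C_n)$. By Fubini's theorem, as in Pratt (1961), $\int\phi_n$ is the averaged volume in (3).

Given the data, $\sqrt n(\bar X-\theta)$ has law $\mathcal N\big(\frac{\sqrt n}{n+1}\bar X,\frac n{n+1}I\big)$. The expected total variation distance from this law to $\mathcal N(0,I)$ tends to zero. Therefore
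$$
\mathbb P\big(\theta-b/\sqrt n\in\widetilde C_n\big)=\mathbb E\phi_n(Z+b)+o(1).
$$
Pass to a subsequence that attains $\liminf\int\phi_n$ and converges weak-* to some $\phi$. By (A.12),
$$
1-\mathbb E\phi(Z+b)\le\delta e^{|b|^2/v'}\qquad\text{for all }b\ne0\text{ and }v'<v .
$$
By continuity, $\mathcal R_\alpha(\phi)\le\delta$. Hence $\liminf\int\phi_n\ge\int\phi\ge J(\alpha)$. ∎

For Remark 2.1(d), apply (A.12) at $\theta=0$ to the half-line above the lower bound. In the limit it gives $\Phi(b-\Phi^{-1}(1-\delta))\le\delta e^{b^2/v'}$, which fails for small $b>0$.

**Proof of Theorem 3.1: upper bound.** The functional $\mathcal R_\alpha$ is convex and Lipschitz for the $L^1$ norm, and it is below $\delta/2$ at the indicator of a large ball. Mix a radial minimizer with a small multiple of that indicator, and then approximate in $L^1$. This yields $\delta'>0$ and a continuous, radial, compactly supported $\phi$ with values in $[0,1]$ such that
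$$
\int\phi\le J(\alpha)+\eta,\qquad \mathcal R_\alpha(\phi)\le\delta-4\delta' .
$$
For $q'$ large, $\psi_{q'}(r)\le\delta'e^{r^2/(2v)}$ for all $r$. Proposition 4.2 then provides a set $\widehat C_n'=\widehat C_n(q',A')$ with error at most $\delta'$ over $\mathcal E_\alpha(c_0n)$, for small $c_0$.

Let $b_0^2=2v\log(1/\delta')$. Under (4), the Lindeberg–Feller theorem and Chebyshev's inequality show that $(S,V)$ converges in law to $(Z,I)$ along any sequence with $\varepsilon\to0$. We can therefore fix $\varepsilon$ such that (4) implies
$$
\mathbb E\,\phi\big(V^{-1/2}(S+b)\big)\ge\mathbb E\phi(Z+b)-\delta'\qquad(|b|\le b_0).
$$
Here the integrand on the left is read as zero when $V$ is singular. Set $s=\varepsilon\sqrt\alpha/4$, and take $w_0$ from Lemma B.3 with $\eta'=\delta's^2/d$.

Let $U'$ be uniform on $[0,1]$ and independent of everything else. Define
$$
\widetilde C_n=\begin{cases}\{x:\ \phi(nV^{-1/2}(\bar X-x))>U'\}&\text{if }V\text{ is invertible and }w<w_0,\\ \widehat C_n'&\text{otherwise.}\end{cases}
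$$
This set is affine equivariant in law. Normalize $P$ and define $E,\lambda$ as in Appendix A.2. An error can occur in three ways.

- The set $\widehat C_n'$ misses. This has probability at most $\delta'$.
- The event $E^c\cap\{w<w_0\}$ occurs. By Lemma B.3, this has probability at most $\lambda\eta'\le\delta'$.
- The event $E$ occurs, the first branch is used, and it misses. If $\lambda>\log(1/\delta')$, this has probability at most $\delta'$. Otherwise, for small $c_0$, Lemma B.2 gives $|b|\le b_0$ and $e^{|b|^2/v-\lambda}\le1+\delta'$. The probability is then at most $(1+\delta')(\delta-4\delta')+\delta'\le\delta-2\delta'$.

The total is at most $\delta$. Finally, $\mathbf 1\{w\ge w_0\}\le w/w_0$ gives
$$
\mathrm{Vol}(\widetilde C_n;P)\le\mathbb E\Big[\Big(\int\phi+Cw\Big)\sqrt{\det V}\Big],
$$
and Lemma B.4 applies. ∎

### A.4 Proof of Corollary 2.1

For (i), choose $\alpha'\in(\alpha_*,\alpha)$, and take $\widehat C_n$ and $c_0$ from Theorem 2.1 for $\alpha'$. For a small constant $\rho>0$, let
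$$
\mathcal A=\{\widehat\sigma^2\ge\alpha,\ \max_i|X_i-\bar X|\le\rho\sqrt n\},\qquad\widehat\sigma^2=V/n .
$$
On $\mathcal A$, report $\widehat C_n$. Otherwise, report the convex hull of $\widehat C_n$ and the Chebyshev interval $\bar X\pm\sqrt{2/(n\delta)}$.

This is valid for $P\in\mathcal E_{\alpha'}(c_0n)$. For any other $P\in\mathcal V$, it suffices to show $\mathbb P(\mathcal A)\le\delta/2$. If $\sigma^2\le\alpha\delta/2$, this is Markov's inequality. If $n<\alpha/\rho^2$, the event is empty.

In the remaining case, $\mathbb P(|\bar X-\mu|>\rho\sqrt n)\le\rho^2/\alpha^2$. Outside that event, $\mathcal A$ implies that the variables
$$
T_i=(X_i-\mu)^2\mathbf 1\{|X_i-\mu|\le2\rho\sqrt n\}
$$
have average at least $\alpha$. If $8\rho^2\le c_0\alpha\delta$, then $\mathbb ET_i<\alpha'$, because $P\notin\mathcal E_{\alpha'}(c_0n)$. The average has variance at most $4\rho^2$. Hence, for small $\rho$,
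$$
\mathbb P(\mathcal A)\le\frac{\rho^2}{\alpha^2}+\frac{4\rho^2}{(\alpha-\alpha')^2}\le\frac\delta2 .
$$

For a fixed $P$ with $\sigma^2>\alpha$, almost surely $\widehat\sigma\to\sigma$ and $\max_i|X_i-\bar X|=o(\sqrt n)$. So $\mathcal A$ eventually holds and $w\to0$, which gives the stated length.

For (ii), take $\alpha=\sigma^2$ in the lower bound of Appendix A.3. After rescaling by $\sigma$, the laws $P_{\theta,b}$ have variance at most $\sigma^2(1+v')<1$. They belong to $\mathcal V$, so the same proof applies. ∎

## B Auxiliary results

**Lemma B.1.** *Let $Q_j=\mathbb P(\chi^2_j>q_*^2)$ and $\beta_*=(Q_{d+2}-\delta)/(2\delta)$. Then $\psi_{q_*}(r)\le\delta e^{\beta r^2}$ holds for all $r\ge0$ if and only if $\beta\ge\beta_*$. Moreover $\beta_*=\alpha_*/(1-\alpha_*)$.*

*Proof.* With $a=j/2$ and $x=q_*^2/2$, integration by parts gives
$$
\frac{Q_{j+2}}{Q_j}-1=\Big(a\int_1^\infty u^{a-1}e^{-x(u-1)}\,du\Big)^{-1}.
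$$
This decreases in $j$, so $Q_{d+2j}\le\delta(Q_{d+2}/\delta)^j$. The Poisson mixture formula for the noncentral chi-square law yields
$$
\psi_{q_*}(r)=e^{-r^2/2}\sum_{j\ge0}\frac{(r^2/2)^j}{j!}Q_{d+2j}\le\delta e^{\beta_*r^2}.
$$
The same series gives $\psi_{q_*}(r)=\delta(1+\beta_*r^2+O(r^4))$, which rules out smaller $\beta$. The last identity follows from (1). ∎

In the remaining lemmas, $\mu=0$ and $\Sigma=I/n$.

**Lemma B.2.** *Let $P\in\mathcal E_\alpha(c_0n)$ and $s\ge\sqrt{c_0}$. Put $\tau=\mathbb P(|X|>s)$ and $\lambda=n\tau$. Then $n\ge\alpha/c_0$ and $\tau\le dc_0/(\alpha s^2)$.*

*Suppose $\tau\le\alpha/2$, and let $\nu$ and $\Gamma/n$ be the mean and covariance of $X$ given $|X|\le s$. Under this conditional law, $Y=\Gamma^{-1/2}(X-\nu)$ satisfies (4) with $\varepsilon=4s/\sqrt\alpha$. Moreover $\Gamma^{-1/2}\sum_iX_i=S+b$, where $b=n\Gamma^{-1/2}\nu$ satisfies*
$$
|b|^2\le\frac{\lambda v}{1-\tau/\alpha}.
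$$

*Proof.* Taking traces in the definition of the class gives $\alpha d\le c_0n$. Markov's inequality gives $\tau\le d/(ns^2)$. This proves the first two claims.

Let $F=n\mathbb E[XX^\top\mathbf 1\{|X|\le s\}]$. Then $F\succeq\alpha I$, so $I-F\preceq vF$. Also $\Gamma+n\nu\nu^\top=F/(1-\tau)$. Since $(1-\tau)\nu=-\mathbb E[X\mathbf 1\{|X|>s\}]$, the Cauchy–Schwarz inequality gives
$$
n\nu\nu^\top\preceq\frac{\tau(I-F)}{(1-\tau)^2}\preceq x\,(\Gamma+n\nu\nu^\top),\qquad x=\frac{\tau v}{1-\tau}\le\frac12 .
$$
It follows that $\Gamma\succeq\alpha I/2$, and that
$$
n\nu^\top\Gamma^{-1}\nu\le\frac{x}{1-x}=\frac{\tau v}{1-\tau/\alpha}.
$$
Together with $|X-\nu|\le2s$, these give the remaining claims. ∎

**Lemma B.3.** *For all $s,\eta'>0$, there are $c_0,w_0,A_1>0$, depending also on $d$ and $\alpha$, with the following property. Let $P\in\mathcal E_\alpha(c_0n)$, $i\le n$, $|x|>s$, $q>0$ and $A\ge A_1$. Given $X_i=x$, with probability at least $1-\eta'$ we have both $w\ge w_0$ and $0\in\widehat C_n(q,A)$.*

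*Proof.* Let $S'$ and $V'$ be the sum and the centered scatter matrix of the other $n-1$ observations. Choose $K$ so that
$$
|S'|\le K,\qquad\sum_{j\ne i}|X_j|^2\le K,\qquad|U|\le K
$$
hold with probability at least $1-\eta'/2$. By Markov's inequality, $K$ can be chosen depending only on $d$ and $\eta'$.

The matrix $\sum_{j\ne i}X_jX_j^\top\mathbf 1\{|X_j|^2\le c_0\}$ has mean at least $\frac56\alpha I$ and Frobenius variance at most $c_0d$. It dominates $\alpha I/2$ except with probability $9c_0d/\alpha^2$. Recall that $n\ge\alpha/c_0$. For small $c_0$, with total probability at least $1-\eta'$, we therefore also have
$$
\frac\alpha4I\preceq V'\preceq KI,\qquad |u|\ge\frac s2,\quad\text{where }u=x-\frac{S'}{n-1}.
$$

Put $\rho=(n-1)/n$. Then $V=V'+\rho uu^\top$, $x-\bar X=\rho u$ and $\sum_jX_j=u+S'/\rho$. By the Sherman–Morrison formula, the leverage of $x$ is $\rho\zeta/(1+\zeta)$, where $\zeta=\rho u^\top V'^{-1}u\ge s^2/(8K)$. Hence $w\ge w_0$ for a constant $w_0=w_0(s,K)>0$.

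Using $M\preceq2V$ and $h^2\le d$, we also get
$$
\Big|V^{-1/2}\Big(\sum_jX_j+HU\Big)\Big|\le2+\frac{4K}{\sqrt\alpha}+\sqrt{2d}\,K .
$$
Take $A_1$ to be the right-hand side divided by $w_0$. ∎

**Lemma B.4.** *For every $P\in\mathcal P^{(2)}$, we have $\mathbb E\sqrt{\det V}\le1$ and $\mathbb E[w\sqrt{\det V}]\le C_d\Lambda_n(P)$.*

*Proof.* By the Cauchy–Binet formula,
$$
\mathbb E\det V\le\mathbb E\det\sum_iX_iX_i^\top=\binom nd\,d!\,n^{-d}\le1 .
$$
Jensen's inequality gives the first claim.

Write $\Lambda=\Lambda_n(P)=n\mathbb E\min(|X|^2,|X|^4)$. Restricting this expectation to $|\xi|^2\ge1/2$ shows that $\Lambda\ge1/(4n)$. Let $T=V-I$ and $\Theta=\min(\|T\|,\|T\|^2)$. Decompose $T=T_1+T_2-n\bar X\bar X^\top$, where $T_1$ and $T_2$ are the centered sums of $X_iX_i^\top\mathbf 1\{|X_i|\le1\}$ and $X_iX_i^\top\mathbf 1\{|X_i|>1\}$. Then
$$
\mathbb E\Theta\le4\mathbb E\|T_1\|^2+2\mathbb E\|T_2\|+2d/n\le C\Lambda .
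$$

Let $B=\{\|T\|\le1/2\}$, so that $\mathbb P(B^c)\le4\mathbb E\Theta\le C\Lambda$. The inequality $\mathbf 1_B\det V\ge1+\operatorname{tr}T-C\Theta$ holds both on $B$ and off $B$. Since $\mathbb E\operatorname{tr}T=-d/n$ and $\mathbb E\det V\le1$, it gives $\mathbb E[\mathbf 1_{B^c}\det V]\le C\Lambda$. As $w\le d$ and $\sqrt{\det V}\le1+\det V$, the event $B^c$ contributes at most $C\Lambda$ to $\mathbb E[w\sqrt{\det V}]$.

On $B$, the determinant is bounded and
$$
w\le\min\Big(d,\ 4\sum_i|X_i-\bar X|^4\Big)\le C\sum_i\min(1,|X_i|^4).
$$
The last sum has expectation at most $\Lambda$. ∎
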